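# AN EXACT ORACLE INEQUALITY FOR IMAGE RECONSTRUCTION AND THE MINIMAX CONSTANT FOR ANALYTIC EDGES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A binary image, the region below an unknown edge, is observed in white noise of variance $1/t$. We prove that the minimax quadratic risk over all edges within $L_1$-distance $\rho$ of a $D$-dimensional linear space is exactly $\rho+2D/t$, for every such space and all $\rho$ and $t$. An analogous identity holds for Kullback–Leibler loss under a Poisson design with known pixel distributions. We deduce explicit asymptotic minimax constants for bounded convex classes whose Kolmogorov widths decrease like a stretched exponential, in particular for analytic edges. For Hölder smoothness $\gamma$ the constant is found up to a factor $1+O(\gamma^{-1}\log\gamma)$. For edges with fifty bounded derivatives, the Kullback–Leibler asymptotics also hold on the randomly shifted grid of Korostelev and Tsybakov.

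Mathematics Subject Classification: 62G05, 62C20

Key words and phrases: image estimation, edge estimation, exact minimax risk, oracle inequality, Pitman estimator, Kolmogorov widths.

## 1. Introduction

The minimax theory of image reconstruction is mainly a theory of rates. A planar edge of Hölder smoothness $\gamma$ can be recovered from $n$ noisy pixels at the rate $n^{-\gamma/(\gamma+1)}$ (Korostelev and Tsybakov (1993), Mammen and Tsybakov (1995)). Later work has produced adaptive or more practical estimators, usually with additional logarithmic factors (Donoho (1999), Tsybakov and van de Geer (2005), Li and Ghosal (2017), Kim and Ohn (2026)).

Korostelev and Tsybakov (1992), cited below as KT, attained this rate by processing the lines of a randomly shifted grid separately. Their construction links edge estimation to change-point problems and to regression.

In Gaussian regression much more than the rate is known. Projection on a $D$-dimensional space has risk equal to the squared bias plus $D$ times the noise variance. The asymptotic minimax constants are known for ellipsoids and for analytic functions (Pinsker (1980), Golubev, Levit and Tsybakov (1996)).

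These arguments do not apply to edges, because the model is not locally asymptotically normal. Even for one change-point, computing the optimal variance is difficult (Rubin and Song (1995)). For the boundary of a support there are efficiency results in the Hausdorff metric (Korostelev, Simar and Tsybakov (1995)) and for linear functionals (Reiss and Selk (2017)). We know of no published explicit minimax constant for the integrated risk over a nonparametric class of edges in a noisy image.

We show that the bias–variance formula has an exact counterpart for edges. Take the images whose edges lie in a $D$-dimensional linear space $V$, and average them with likelihood weights. In white noise of variance $1/t$, the quadratic risk of this estimator at any integrable edge $g$ is at most
$$\inf_{v\in V}\|g-v\|_1+2D/t .$$
The bound is exactly minimax on every $L_1$-neighbourhood of $V$. Thus an edge parameter costs twice as much as a regression parameter, whatever the space and the noise level. For a Poisson design of intensity $n$ and Kullback–Leibler loss, the cost is $1/n$ for any two distinct known pixel distributions with finite divergences. The minimax constants for very smooth edges follow from this.

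The starting point is the symmetry created by the random shifts in KT: each line can be translated independently of the others. In the continuous models the lines can also be dilated. The two symmetries determine how the integrated likelihood depends on the sample size.

Several ideas are borrowed. The closest precedent is Amari (1993), who used scaling to obtain the asymptotic entropic error $D/n$ for noiseless classifiers with a fixed number of parameters. The relation between integrated likelihood and risk goes back to Duncan (1970); see also Haussler and Opper (1997) and Verdú (2010). Flat priors are known to give minimax predictive densities in location models (Liang and Barron (2004)). Averaging over the sample size, used in Theorem 3.3, follows Yang and Barron (1999).

We do not find the exact constant for a fixed Hölder exponent. For the measure of the symmetric difference, which is the loss in KT, we obtain only explicit upper and lower constants. No claim is made about computational cost.

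## 2. Image Estimation Problem

Let $d\ge2$ and $S=[0,1]^{d-1}\times\mathbb R$, with points $z=(x,y)$. An *edge* is a function $g\in L_1([0,1]^{d-1})$. Its *image* is $f_g(z)=I(y\le g(x))$, so that $\int_S(f_g-f_v)^2=\|g-v\|_1$. We consider three models.

**Model W (white noise).** We observe
$$Y(\varphi)=t\int_S\varphi f_g+W_t(\varphi),\qquad \varphi\in L_1(S)\cap L_2(S),$$
where $W$ is centred Gaussian and $EW_s(\varphi)W_t(\psi)=\min(s,t)\int\varphi\psi$.

**Model P (Poisson design).** The design is a Poisson process of intensity $t$ on $S$. Each design point $z$ carries an independent observation with distribution $Q_{f_g(z)}$. The distributions $Q_0\ne Q_1$ are known, and both Kullback–Leibler divergences between them are finite.

**Model G (the grid of KT).** Here $d=2$, $t=n=N^2$, and $h\le g\le1-h$ for a fixed $h\in(0,1/2)$. We observe
$$X_{ij}=(i/N,\ j/N-\eta_i),\qquad Y_{ij}=f_g(X_{ij})+\xi_{ij},\qquad i,j=1,\dots,N .$$
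The $\eta_i$ are uniform on $[0,1/N]$, the $\xi_{ij}$ are $\mathcal N(0,\sigma^2)$ with known $\sigma>0$, and all are independent. We put $Q_a=\mathcal N(a,\sigma^2)$ for $a=0,1$.

An estimator is a function $\hat p:S\to[0,1]$ depending measurably on the data. For $a\in\{0,1\}$ and $p\in[0,1]$ define
$$\ell(a,p)=\begin{cases}(a-p)^2/2&\text{in Model W},\\ \mathrm{KL}(Q_a\|Q_p),\quad Q_p=pQ_1+(1-p)Q_0,&\text{in Models P and G}.\end{cases}$$
The second expression is the excess logarithmic loss in predicting a new pixel. The risk and the minimax risk are
$$r_t(\hat p,g)=E_g\int_S\ell(f_g(z),\hat p(z))\,dz,\qquad R_t(\Theta)=\inf_{\hat p}\sup_{g\in\Theta}r_t(\hat p,g).$$
The function $\ell(a,\cdot)$ is convex and lower semicontinuous. In particular, randomization does not reduce the risk. For any prior, the Bayes estimator is the posterior mean of $f_g(z)$.

Put $K=\max\{\ell(0,1),\ell(1,0)\}$. There is a constant $A$ such that
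$$A^{-1}(a-p)^2\le\ell(a,p)\le K|a-p|.\tag{2.1}$$
The upper bound follows from convexity. In Model W we have $K=1/2$ and $A=2$. In Model P the lower bound follows from Pinsker's inequality. For Gaussian pixels one can take $A=2\sigma^2+1/2$, because the variational formula for the divergence and Hoeffding's lemma give
$$\ell(a,p)\ge\sup_\lambda\{\lambda(a-p)-\lambda^2(\sigma^2+1/4)/2\}.$$

In Models W and P we regard the data as accumulated during the time interval $[0,t]$. Given the final data, the history has a law free of $g$ and can be simulated. These models have two symmetries.

* The *shear* $(x,y)\mapsto(x,y+v(x))$ replaces $g$ by $g+v$ and preserves $t$ and the loss.
* The *dilation* $(x,y)\mapsto(x,ty)$ transforms the model with parameters $(t,g)$ into the model with parameters $(1,tg)$.

## 3. Likelihood Averaging

This section concerns Models W and P. Let $V\subset L_1$ be a linear space with basis $\varphi_1,\dots,\varphi_D$, and let $dv$ be Lebesgue measure in these coordinates. The true edge $g$ need not belong to $V$.

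Write $Z_t(v)=dP_v/dP_g$ for the likelihood ratio. In Model P it is a product over the finitely many design points between the two graphs. In Model W,
$$Z_t(v)=\exp\{W_t(f_v-f_g)-t\|v-g\|_1/2\}.$$

**3.1. Lemma.** *The random variable $\log\int_VZ_t(v)\,dv$ is integrable. The same holds when $V$ is replaced by a cube in $V$.*

*Proof.* The expectation $E_g|\log Z_t(v)|$ is bounded on cubes. By Jensen's inequality the negative parts are integrable. It remains to prove that $E_g(\int_VZ_t)^{1/2}<\infty$.

Partition $V$ into unit cubes $C$ with centres $v_C$, and put $\bar\varphi=\sum|\varphi_j|$. On the set
$$U_C=\{g<y\le v_C-\bar\varphi\}\cup\{v_C+\bar\varphi<y\le g\}$$
we have $f_v=1-f_g$ for all $v\in C$. Also $\operatorname{mes}U_C\ge\|v_C-g\|_1-\|\bar\varphi\|_1$.

For $v\in C$ write $Z_t(v)=Z'Z''(v)$, where the factors come from $U_C$ and from its complement. They are independent, $E_gZ''(v)=1$, and $E_g(Z')^{1/2}=\exp(-ct\operatorname{mes}U_C)$ with $c>0$ depending only on the noise. Hence
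$$E_g\Big(\int_VZ_t\Big)^{1/2}\le\sum_CE_g\Big(\int_CZ_t\Big)^{1/2}\le\sum_C\exp(-ct\operatorname{mes}U_C)<\infty .\qquad∎$$

Define
$$\Pi_t^V(dv)=\frac{Z_t(v)\,dv}{\int_VZ_t(u)\,du},\qquad p_t^V(z)=\int_Vf_v(z)\,\Pi_t^V(dv).$$
The unknown $g$ cancels in this ratio. Thus $p_t^V$ is an estimator, namely the Pitman estimator of the image. Put $\operatorname{dist}(g,V)=\inf_{v\in V}\|g-v\|_1$.

**3.2. Theorem.** *In Models W and P, for every $D$-dimensional space $V$, every $t>0$ and every $g\in L_1$,*
$$r_t(p_t^V,g)\le K\operatorname{dist}(g,V)+D/t,\tag{3.1}$$
*with equality if $g\in V$. For every $\rho\ge0$,*
$$R_t(\{g:\operatorname{dist}(g,V)\le\rho\})=K\rho+D/t.\tag{3.2}$$

In Model W, multiplication by two gives the value $\rho+2D/t$ for the usual quadratic loss.

The space need not be chosen in advance. Take spaces $V_j$ of dimensions $D_j$, weights $\omega_j>0$ with sum one, and $\varepsilon\in(0,1)$. At time $s=(1-\varepsilon)t$ form the distribution $\sum_j\omega_j\Pi_s^{V_j}$. Use it as a prior for the subsequent data, and let $\bar p_t$ be the average of the resulting posterior mean images over the times in $[s,t]$.

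**3.3. Theorem.** *In Models W and P, for every $g\in L_1$,*
$$r_t(\bar p_t,g)\le\inf_j\Big\{K\operatorname{dist}(g,V_j)+\frac{D_j}{(1-\varepsilon)t}+\frac{\log(1/\omega_j)}{\varepsilon t}\Big\}.$$

## 4. Smooth Edges and the Shifted Grid

We first convert an estimator $\hat p$ for Model P into one for Model G. As in the modified procedure of KT, one part of the sample is used to select single pixels from the other part.

Put $q=\lceil\log n\rceil$, $w=n^{-0.86}$ and
$$\mathcal S_n=\{g:\ h\le g\le1-h,\ \|g^{(50)}\|_\infty\le\log n\}.$$
The numerical exponents have not been optimized.

*First step.* From the lines with $i$ divisible by $q$, compute the maximum likelihood estimator $\tilde g$ over a minimal $n^{-3}$-net of $\mathcal S_n$ in the uniform norm. Call $\{|y-\tilde g(x)|\le w\}$ the *tube*.

*Second step.* For large $n$, each of the remaining $N'=N-\lfloor N/q\rfloor$ lines has at most one pixel in the tube. If the $k$th of these lines has such a pixel $(x,y)$, move it, together with its observation, to
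$$(x',\ y-\tilde g(x)+\tilde g(x')),\qquad x'\text{ uniform on }((k-1)/N',\,k/N'].$$
Outside the tube, simulate Model P with edge $\tilde g$ and intensity $NN'$. Apply $\hat p$ to the combined data. The estimator $\hat p^G$ equals the result inside the tube and $f_{\tilde g}$ outside it.

For a class $\Theta$ of edges, the Kolmogorov widths are
$$d_D=\inf_{\dim V\le D}\ \sup_{g\in\Theta}\operatorname{dist}(g,V).$$

**4.1. Theorem.** *Let $\Theta\subset L_1$ be bounded and convex, and suppose that $\log(1/d_D)\sim bD^\beta$ as $D\to\infty$, where $b,\beta>0$. Then, in Models W and P,*
$$R_t(\Theta)\sim\psi_t:=\frac1t\Big(\frac{\log t}{b}\Big)^{1/\beta},\qquad t\to\infty .$$
*The same holds in Model G if, in addition, $h\le g\le1-h$ for all $g\in\Theta$ and $\sup_\Theta\|g^{(50)}\|_\infty<\infty$.*

*Example: analytic edges.* Fix $\theta>1$ and $M\ge1$. Let $\Theta$ consist of the functions $h\le g\le1-h$ on $[0,1]$ that are analytic, and bounded by $M$, inside the ellipse with foci $0,1$ and sum of semi-axes $\theta/2$.

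Bernstein's approximation theorem gives $d_D\le C\theta^{-D}$. Conversely, a polynomial $v$ of degree at most $D$ is bounded on the ellipse by $\theta^D\|v\|_\infty\le C\theta^DD^2\|v\|_1$. So $\Theta$ contains a $(D+1)$-dimensional $L_1$-ball of radius $c\theta^{-D}D^{-2}$, and $d_D$ is at least this radius. (For these classical facts see DeVore and Lorentz (1993) and Pinkus (1985).) In all three models, therefore,
$$R_t(\Theta)\sim\frac{\log t}{t\log\theta}.$$
This value is attained without knowledge of $\theta$ and $M$. In Theorem 3.3, take for $V_j$ the polynomials of degree less than $j$, with $\omega_j=1/(j(j+1))$ and $\varepsilon=1/\log\log t$. In Model G, also apply the conversion above and Lemma 5.6.

Now let $\Sigma(\gamma,L,h)$ be the class studied in KT. It consists of the functions $h<g<1-h$ on $[0,1]$ with $|g^{(k)}(x)-g^{(k)}(x')|\le L|x-x'|^{\gamma-k}$, where $k=\lceil\gamma\rceil-1$.

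**4.2. Theorem.** *Let $d=2$. Assume $\gamma\ge2$ in Models W and P, and $\gamma>50$ in Model G. There is a constant $C$, depending only on $K$ and $A$, such that*
$$\limsup_{t\to\infty}\left|\frac{R_t(\Sigma(\gamma,L,h))}{\pi^{-1}L^{1/(\gamma+1)}\,t^{-\gamma/(\gamma+1)}}-1\right|\le C\,\frac{\log\gamma}{\gamma}.$$

Finally we return to the usual losses in Model G. Let $R_n^{(2)}$ be the minimax risk for the loss $\int(\hat p-f_g)^2$. Let $R_n^{\Delta}$ be the minimax risk for the measure of the symmetric difference, over measurable and possibly randomized set estimators.

**4.3. Corollary.** *Under the assumptions of Theorem 4.1 for Model G,*
$$(2\sigma^2-o(1))\psi_n\le R_n^{(2)}\le(2\sigma^2+\tfrac12+o(1))\psi_n,\qquad R_n^{(2)}\le R_n^\Delta\le2R_n^{(2)}.$$

## 5. Proofs

Lemmas 5.1–5.4 concern Models W and P. Call a set of edges *confined* if all their images coincide with $f_g$ outside one set of finite measure. Bounded subsets of finite-dimensional spaces are confined, and so are their translates and finite unions.

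**5.1. Lemma.** *Let $\Pi$ be a probability measure on a confined set, and let $U\subset S$ be measurable. Denote by $Z_\tau^U$ the likelihood ratio, and by $p_\tau$ the posterior mean image, based on the data in $U$ up to time $\tau$. Then*
$$\int_0^tE_g\int_U\ell(f_g,p_\tau)\,dz\,d\tau=-E_g\log\int Z_t^U\,d\Pi.\tag{5.1}$$
*If $\Pi$ is carried by a countable union of confined sets, the left side is at most the right side.*

*Proof.* For a confined set we may assume that $\operatorname{mes}U<\infty$. Put $M_\tau=\int Z^U_\tau d\Pi$.

In Model W, the second moments of $Z_\tau^U(v)$ are bounded uniformly in $v$ and $\tau\le t$. The stochastic Fubini theorem gives
$$dM_\tau=M_\tau\,dW_\tau\big((p_\tau-f_g)I_U\big).$$
The function $(p_\tau-f_g)I_U$ is bounded in $L_2(S)$, so Itô's formula for $\log M_\tau$ yields (5.1).

In Model P, an observation $Y$ arriving at $z\in U$ at time $\tau$ multiplies $M$ by $(dQ_{p_{\tau-}(z)}/dQ_{f_g(z)})(Y)$. The negative logarithm of this factor has conditional mean $\ell(f_g(z),p_{\tau-}(z))$ and conditional absolute mean at most $K+2$. The compensation formula for Poisson processes yields (5.1).

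For the last assertion, condition $\Pi$ on an increasing sequence of confined sets. The posterior means converge pointwise. Apply Fatou's lemma on the left and monotone convergence on the right. ∎

For a fixed $D$-dimensional space $V$ define
$$F(t,g)=-E_g\log\int_VZ_t(v)\,dv .$$

**5.2. Lemma.** *For $0<s<t$,*
$$|F(t,g)-F(s,g)-D\log(t/s)|\le K(t-s)\operatorname{dist}(g,V).$$

*Proof.* We first show that
$$|F(1,g)-F(1,g')|\le K\|g-g'\|_1.\tag{5.2}$$
Define $F_C$ like $F$, but with integration over a cube $C\subset V$. Let $U$ be the region between $g$ and $g'$. Outside $U$, the law of the data and the likelihood ratios are the same for both edges. So the finite number
$$F^-=-E\log\int_CZ_1^{S\setminus U}(v)\,dv$$
is the same for both.

Condition on the data outside $U$, and apply (5.1) with the prior proportional to $Z_1^{S\setminus U}(v)I_C(v)\,dv$. Since $0\le\ell\le K$,
$$0\le F_C(1,g)-F^-\le K\operatorname{mes}U .$$
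The same holds for $g'$. Subtract and let $C\uparrow V$ to obtain (5.2).

The shear gives $F(t,g+v)=F(t,g)$ for $v\in V$. We may therefore assume that $\|g\|_1=\operatorname{dist}(g,V)$. The dilation maps $V$ onto itself with Jacobian $t^D$, whence
$$F(t,g)=D\log t+F(1,tg).$$
Now apply (5.2) to $tg$ and $sg$. ∎

*Proof of (3.1) and of Theorem 3.3.* Put $Z_{s,t}=Z_t/Z_s$. Condition on the data up to time $s$ and apply Lemma 5.1 with the prior $\Pi_s^V$. Together with Lemma 5.2, this gives
$$\int_s^tr_\tau(p_\tau^V,g)\,d\tau\le F(t,g)-F(s,g)\le D\log(t/s)+K(t-s)\operatorname{dist}(g,V).\tag{5.3}$$

For each $v$, the quantity $E_g|Z_{s,\tau}(v)-1|$ is at most 2 and tends to zero as $\tau\downarrow s$. By dominated convergence, $\Pi^V_\tau\to\Pi^V_s$ in total variation, in probability. Fatou's lemma then gives
$$r_s(p_s^V,g)\le\liminf_{\tau\downarrow s}r_\tau(p_\tau^V,g).$$
Divide (5.3) by $t-s$ and let $t\downarrow s$. This proves (3.1).

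For the prior $\sum\omega_j\Pi_s^{V_j}$, bound the mixture inside the logarithm from below by its $j$th term. The integrated risk is then at most $\log(1/\omega_j)$ plus the right side of (5.3) for $V_j$. Divide by $t-s=\varepsilon t$, and use the convexity of $\ell$ and the inequality $\log(t/s)\le(t-s)/s$. This proves Theorem 3.3. ∎

**5.3. Lemma.** *Let $g\in V$ and draw $v$ from $\Pi_t^V$. The law of $u=v-g$ does not depend on $g$, and $E\|u\|_1\le2AD/t$.*

*Proof.* The first assertion follows from the shear, so take $g=0$. Denote the data by $X$, the density of $\Pi_t^V$ by $\mu_X$, and $p_t^V$ by $p$. Then
$$P_0(dX)\,\mu_X(v)=P_v(dX)\,\mu_X(0).$$
Let $\Phi_j(X,v)=\int|f_v-p|^j$ for $j=1,2$. The last identity and the shear by $-v$ give
$$E_0[\Phi_j(X,v)\mu_X(v)]=E_v[\Phi_j(X,v)\mu_X(0)]=E_0[\Phi_j(X,0)\mu_X(-v)].$$
Integrating over $v$, we obtain
$$2E_0\int p(1-p)=E_0\int|f_0-p|,\qquad E_0\int p(1-p)=E_0\int(f_0-p)^2 .$$
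Therefore $E\|u\|_1=E_0\int|f_0-p|=2E_0\int(f_0-p)^2$. Apply (2.1) and (3.1). ∎

Let $T_m$ be the space of trigonometric polynomials of period one and degree at most $m$.

**5.4. Lemma.** *Let $B$ be either*

(a) *the $L_1$-ball of radius $\rho$ in a $D$-dimensional space $V$, or*

(b) *for $d=2$, the uniform-norm ball of radius $\rho$ in $V=T_m$, with $D=2m+1$.*

*For any edge $g_*$, the Bayes risk $\bar r(t)$ of the uniform prior on $g_*+B$ satisfies*
$$\bar r(t)\ge\frac Dt\Big[1-9\Big(\frac{AD}{t\rho}\Big)^{1/6}\Big].$$

*Proof.* By the shear, take $g_*=0$. Put $\kappa=2AD/(t\rho)$, so that $E\|u\|_1\le\kappa\rho$. We may assume $\kappa\le1/4$, since otherwise the bound is negative.

Let $g$ be uniform on $B$, let $|B|$ be the volume of $B$, and put
$$\mathcal I(\tau)=-E\log\Big(|B|^{-1}\int_BZ_\tau(v)\,dv\Big).$$
By Lemma 5.1, $\mathcal I(\tau)=\int_0^\tau\bar r$. Enlarging the domain of integration gives
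$$\mathcal I(\tau)\ge F(\tau,0)+\log|B|.\tag{5.4}$$

Let $\chi$ be a bounded probability density on $V$. The divergence between the mixtures of the laws $P_v$ under the uniform prior and under $\chi$ is nonnegative. This fact and Jensen's inequality give
$$\mathcal I(t)\le-E\log\int Z_t\chi\,dv=F(t,0)-E\log\int\chi\,d\Pi_t^V\le F(t,0)-E\log\chi(g+u).\tag{5.5}$$
We shall choose $\chi$ so that
$$\Delta:=-E\log\chi(g+u)-\log|B|\le26D\kappa^{1/3}.\tag{5.6}$$

The function $\bar r$ is nonincreasing. Hence (5.4)–(5.6) and Lemma 5.2 give, for $\varepsilon>0$,
$$\varepsilon t\,\bar r(t)\ge\mathcal I((1+\varepsilon)t)-\mathcal I(t)\ge D(\varepsilon-\varepsilon^2/2-26\kappa^{1/3}).$$
With $\varepsilon=\sqrt{52}\,\kappa^{1/6}$ we get $\bar r(t)\ge(1-\varepsilon)D/t$, which implies the lemma. It remains to prove (5.6).

(a) Take $\chi(v)$ proportional to $\exp\{-\lambda(\|v\|_1-\rho)_+\}$, where $\lambda=D/(\rho\sqrt\kappa)$. If $\zeta$ is a standard exponential variable, the normalizing integral equals
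$$|B|\,E(1+\zeta/(\lambda\rho))^D\le|B|\,Ee^{\sqrt\kappa\zeta}=|B|/(1-\sqrt\kappa).$$
Since $(\|g+u\|_1-\rho)_+\le\|u\|_1$, we get $\Delta\le D\sqrt\kappa+2\sqrt\kappa$. This implies (5.6).

(b) Put $J=4D$ and $\delta=\kappa^{1/3}$. Bernstein's inequality $\|v'\|\le2\pi m\|v\|$ holds on $T_m$ in both the uniform norm and the $L_1$-norm. It implies
$$\|v\|_\infty\le2\max_{1\le j\le J}|v(j/J)|,\qquad\sum_{j=1}^J|v(j/J)|\le2J\|v\|_1 .$$
Let $\nu_j$ be the integer nearest to $u(j/J)/(\delta\rho)$. Then $|\nu_j|\le2|u(j/J)|/(\delta\rho)$, so $\sum E|\nu_j|\le4J\kappa/\delta$.

Compare the law of $\nu=(\nu_j)$ with the product law proportional to $\exp(-\sum|\nu_j|/\delta)$, whose normalizing constant is at most $e^{2J\delta}$. This bounds the entropy of $\nu$:
$$H(\nu)\le4J\kappa/\delta^2+2J\delta=24D\delta .$$

For each possible value of $\nu$, choose a polynomial $u_\nu$ that produces it. Then $\|u-u_\nu\|_\infty\le2\delta\rho$, and so $g+u\in u_\nu+(1+2\delta)B$. Let $\chi$ be the mixture of the uniform densities on these sets, weighted by the law of $\nu$. We obtain
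$$\Delta\le H(\nu)+D\log(1+2\delta)\le26D\delta .\qquad∎$$

*End of the proof of Theorem 3.2.* Letting the radius tend to infinity in Lemma 5.4(a) gives $R_t(V)\ge D/t$. The risk of $p_t^V$ is constant on $V$, so by (3.1) it equals $D/t$.

It remains to prove the lower bound in (3.2) for $\rho>0$. It suffices to show that, for every estimator $\hat p$ and every $v\in V$,
$$\sup_{\|g-v\|_1\le\rho}r_t(\hat p,g)\ge r_t(\hat p,v)+K\rho.\tag{5.7}$$
We may assume that the loss $\Lambda=\int\ell(f_v,\hat p)$ is finite $P_v$-almost surely. We also assume $K=\ell(1,0)$; otherwise the spikes below should point downwards.

Partition $[0,1]^{d-1}$ into sets $C_1,\dots,C_J$ of equal measure, and put $g_j=v+\rho JI_{C_j}$. The regions $U_j$ between $v$ and $g_j$ are disjoint and have measure $\rho$. Under $P_v$, the ratios $Z_j=dP_{g_j}/dP_v$ are independent, with mean one and a common law that does not depend on $J$. Hence, in probability as $J\to\infty$,
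$$\bar Z=J^{-1}\sum Z_j\to1,\qquad J^{-1}\max Z_j\to0 .$$

Fix $\delta>0$. By (2.1) and the lower semicontinuity of $\ell(1,\cdot)$ at zero, there is a constant $C_\delta$ such that
$$\ell(1,p)-\ell(0,p)\ge K-\delta-C_\delta\,\ell(0,p),\qquad0\le p\le1 .$$
Put $\Lambda_j=\int\ell(f_{g_j},\hat p)$. Since $\sum_j\int_{U_j}\ell(0,\hat p)\le\Lambda$,
$$J^{-1}\sum_jZ_j\Lambda_j\ge\bar Z\,(\Lambda+(K-\delta)\rho)-C_\delta\Lambda\,J^{-1}\max_jZ_j .$$
The left side is nonnegative, and its $P_v$-expectation is the average of the risks at the $g_j$. Apply Fatou's lemma as $J\to\infty$, and then let $\delta\downarrow0$. This proves (5.7). ∎

The next lemma is a version of the Mityagin–Henkin inequality between Bernstein and Kolmogorov widths (see Pinkus (1985)).

**5.5. Lemma.** *A bounded convex set $\Theta\subset L_1$ with $d_D>0$ contains a translate of a $D$-dimensional $L_1$-ball of radius $d_D/(4D^3)$.*

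*Proof.* Fix $g_0\in\Theta$. Let $M_j$ be the supremum of $|\det(\lambda_i(a_k))_{i,k\le j}|$ over $a_k\in\Theta-g_0$ and functionals $\lambda_i$ of norm at most one. Put $M_0=1$.

Given $a_1,\dots,a_{j-1}$, the span of these elements and $g_0$ has dimension at most $j$. So, for any $\delta>0$, some $a_j\in\Theta-g_0$ lies at distance at least $d_j-\delta$ from the span of $a_1,\dots,a_{j-1}$. By the Hahn–Banach theorem we can choose $\lambda_j$ that vanishes on this span and has $\lambda_j(a_j)\ge d_j-\delta$. Thus $M_j\ge d_jM_{j-1}$.

Choose a $D\times D$ matrix of this form whose determinant is at least $M_D/2$ in modulus. By Cramer's rule, the entries of its inverse are at most $2/d_D$ in modulus. For $v=\sum c_ka_k$ it follows that
$$\sum|c_k|\le2D^2\|v\|_1/d_D .$$
If $\|v\|_1\le d_D/(4D^3)$, this sum is at most $1/(D+1)$. Then $g_0+(D+1)^{-1}\sum a_k+v$ is a convex combination of $g_0$ and the $g_0+a_k$. ∎

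**5.6. Lemma.** *Consider Models P and G with the same Gaussian pixel distributions.*

(a) *Uniformly in $\hat p$ and $g\in\mathcal S_n$, the risk of $\hat p^G$ in Model G is at most $r_{NN'}(\hat p,g)+o(1/n)$.*

(b) *Let $g_*\in\mathcal S_n$. For every estimator in Model G there is an estimator in Model P, with $t=n$, whose risk is larger by at most $o(1/n)$ at all $g\in\mathcal S_n$ with $\|g-g_*\|_1\le n^{-0.92}$. The remainder is uniform in $g$, $g_*$ and the estimator.*

*Proof.* Put $\|\varphi\|_{(q)}=(q/N)\sum_{q\mid i}|\varphi(i/N)|$ and $\delta=n^{-0.02}$. Let $\varphi$ be a difference of two members of $\mathcal S_n$. Taylor's formula on intervals of length $\delta$, and the equivalence of norms on polynomials of degree less than 50, give for large $n$
$$\|\varphi\|_\infty+\delta\|\varphi'\|_\infty\le C(\delta^{-1}\|\varphi\|+\delta^{50}\log n).$$
Here $\|\cdot\|$ is either $\|\cdot\|_1$ or $\|\cdot\|_{(q)}$. Consequently, for large $n$,
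$$\|\varphi\|\le2n^{-0.92}\quad\text{implies}\quad\|\varphi\|_\infty\le w,\ \ \|\varphi'\|_\infty\le w.\tag{5.8}$$

(a) By the classical entropy bound for smooth functions, the logarithm of the size of the net is $O((n^3\log n)^{1/50})$. Let $g^\circ$ be a net point within $n^{-3}$ of $g$. The expected number of pixels between $g$ and $g^\circ$ is at most $n^{-2}$. This bounds the total variation distance between the two laws.

Let $v$ be another net point. The number $k_i$ of pixels between $v$ and $g^\circ$ on line $i$ has mean $z_i=N|v-g^\circ|(i/N)$, and equals $\lfloor z_i\rfloor$ or $\lceil z_i\rceil$. With $a=e^{-1/(8\sigma^2)}$, the Hellinger affinity on this line is $Ea^{k_i}\le e^{-(1-a)z_i}$. Hence
$$P_{g^\circ}(\tilde g=v)\le\exp\{-(1-a)(n/q)\|v-g^\circ\|_{(q)}\}.$$
Sum over the net points with $\|v-g^\circ\|_{(q)}>n^{-0.92}$. It follows that (5.8) applies to $\varphi=g-\tilde g$ with $P_g$-probability $1-O(n^{-2})$. On the exceptional event the loss is at most $K$.

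Condition on $\tilde g$ outside that event. Each remaining line has a pixel in the tube with probability $2Nw$. After the move, this pixel is uniform in a cell of area $2w/N'$. In Model P with intensity $NN'$, the number of points in the cell is Poisson with the same mean $2Nw$. The two counts can be coupled so that they differ with probability at most $(2Nw)^2$.

The horizontal displacement is $O(1/N)$. Therefore the probability that a given line has a pixel in the tube which is moved across the edge is $O(\|\varphi'\|_\infty)=O(w)$. Outside the tube, $f_{\tilde g}=f_g$.

The constructed data are thus within total variation distance $O(N^3w^2+Nw)$ of Model P with edge $g$. The loss is incurred only in the tube and is at most $2Kw$. So the risk increases by at most
$$O(N^3w^3+Nw^2+n^{-2})=O(n^{-1.08}).$$

(b) By (5.8), we can use the same coupling in reverse, with $\tilde g=g_*$ and all $N$ lines. If cell $i$ contains a Poisson point, move one such point to line $i$; its position determines $\eta_i$. Otherwise draw $\eta_i$ from its conditional law given that no pixel of line $i$ is in the tube. Simulate all pixels outside the tube from $f_{g_*}$. Apply the given estimator, and replace its output by $f_{g_*}$ outside the tube. The error bound is the same as in (a). ∎

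*Proof of Theorem 4.1.* Fix $\varepsilon\in(0,1)$. For $D=\lceil(1+\varepsilon)t\psi_t\rceil$ we have $td_D\to0$. Hence (3.1) gives $R_t(\Theta)\le(1+\varepsilon+o(1))\psi_t$.

For $D=\lfloor(1-\varepsilon)t\psi_t\rfloor$, the product $td_D$ grows at least as a positive power of $t$. Apply Lemmas 5.5 and 5.4(a) with
$$\rho=\min\{d_D/(4D^3),\ t^{-0.92}\}.$$
Since $D/(t\rho)\to0$, we get $R_t(\Theta)\ge(1-\varepsilon-o(1))\psi_t$.

In Model G we have $\Theta\subset\mathcal S_n$ for large $n$, and $NN'\sim n$. Lemma 5.6 transfers both bounds. ∎

*Proof of Theorem 4.2.* Put $\Omega=(Lt)^{1/(\gamma+1)}$. The normalization in the theorem equals $\Omega/(\pi t)$.

*Upper bound.* Subtract from $g$ a polynomial of degree at most $k+1$, chosen so that the difference $\varphi$ has equal derivatives of orders $0,\dots,k$ at 0 and 1. The $k$th derivative of this polynomial has slope $g^{(k)}(1)-g^{(k)}(0)$, which is at most $L$ in modulus. So the periodic extension of $\varphi^{(k)}$ has Hölder constant at most $4L$.

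By Jackson's theorem, $\varphi^{(k)}$ is within $CLm^{-(\gamma-k)}$ of $T_m$, with an absolute constant $C$. Parseval's identity then bounds the $L_2$-distance from $\varphi$ to $T_m$ by $C_0L(2\pi m)^{-\gamma}$, with an absolute constant $C_0$.

Apply (3.1) to the sum of $T_m$ and the space of polynomials of degree at most $k+1$, taking $2\pi m\sim\gamma^{1/\gamma}\Omega$. This gives
$$\limsup_{t\to\infty}\ \pi tR_t/\Omega\le\gamma^{1/\gamma}+\pi KC_0/\gamma .$$

*Lower bound.* By Bernstein's inequality, every $v\in T_m$ satisfies
$$|v^{(k)}(x)-v^{(k)}(x')|\le2(2\pi m)^\gamma\|v\|_\infty|x-x'|^{\gamma-k}.$$
For large $m$, the class therefore contains $1/2+B$, where $B$ is the ball of Lemma 5.4(b) with $\rho=L(2\pi m)^{-\gamma}/2$. Take $2\pi m\sim\gamma^{-6/(\gamma+1)}\Omega$. Then $AD/(t\rho)\to(2A/\pi)\gamma^{-6}$, and
$$\liminf_{t\to\infty}\ \pi tR_t/\Omega\ge\gamma^{-6/(\gamma+1)}(1-9A^{1/6}/\gamma).$$

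Both bounds are $1+O(\gamma^{-1}\log\gamma)$. If $\gamma>50$, then for large $n$ the class lies in $\mathcal S_n$ and $\rho\le n^{-0.92}$. Lemma 5.6 gives the result in Model G. ∎

*Proof of Corollary 4.3.* The upper bound on $R_n^{(2)}$ follows from Theorem 4.1 and (2.1), with $A=2\sigma^2+1/2$.

For the lower bound, let $p$ be the posterior probability that $f_g(z)=1$. The mixture $Q_p$ minimizes the posterior mean divergence over all distributions. Comparison with $\mathcal N(p,\sigma^2)$ gives
$$p\,\ell(1,p)+(1-p)\,\ell(0,p)\le p(1-p)/(2\sigma^2).$$
So, for every prior, the quadratic Bayes risk is at least $2\sigma^2$ times the Bayes risk for $\ell$. The lower bound in Theorem 4.1 was a bound on a Bayes risk, and the claim follows.

For indicator estimators the two losses coincide, so $R_n^{(2)}\le R_n^\Delta$.

Conversely, if $\zeta$ is uniform on $[0,1]$, the set $\{\hat p>\zeta\}$ has risk $E_g\int|\hat p-f_g|$. Restrict all estimators to the unit square. Model G is dominated, so they form a convex weak-* compact set, on which this risk is affine and continuous. By the minimax theorem, its minimax value is the supremum of the Bayes risks over finitely supported priors. Each of these Bayes risks equals
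$$E\int\min(p,1-p)\le2E\int p(1-p)\le2R_n^{(2)}.\qquad∎$$

## REFERENCES

Amari, S. (1993) A universal theorem on learning curves. *Neural Networks* 6, 161–166.

DeVore, R.A. and Lorentz, G.G. (1993) *Constructive Approximation*. Springer, Berlin.

Donoho, D.L. (1999) Wedgelets: nearly minimax estimation of edges. *Annals of Statistics* 27, 859–897.

Duncan, T.E. (1970) On the calculation of mutual information. *SIAM J. Appl. Math.* 19, 215–220.

Golubev, G.K., Levit, B.Y. and Tsybakov, A.B. (1996) Asymptotically efficient estimation of analytic functions in Gaussian noise. *Bernoulli* 2, 167–181.

Haussler, D. and Opper, M. (1997) Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics* 25, 2451–2492.

Kim, K. and Ohn, I. (2026) Rate-optimal neural boundary detection from unlabeled noisy images. arXiv:2606.00715.

Korostelev, A.P., Simar, L. and Tsybakov, A.B. (1995) Efficient estimation of monotone boundaries. *Annals of Statistics* 23, 476–489.

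Korostelev, A.P. and Tsybakov, A.B. (1992) Minimax linewise algorithm for image reconstruction. Preprint, November 1992.

Korostelev, A.P. and Tsybakov, A.B. (1993) *Minimax Theory of Image Reconstruction*. Lecture Notes in Statistics 82, Springer, N.Y.

Li, M. and Ghosal, S. (2017) Bayesian detection of image boundaries. *Annals of Statistics* 45, 2190–2217.

Liang, F. and Barron, A. (2004) Exact minimax strategies for predictive density estimation, data compression, and model selection. *IEEE Trans. Inform. Theory* 50, 2708–2726.

Mammen, E. and Tsybakov, A.B. (1995) Asymptotical minimax recovery of sets with smooth boundaries. *Annals of Statistics* 23, 502–524.

Pinkus, A. (1985) *n-Widths in Approximation Theory*. Springer, Berlin.

Pinsker, M.S. (1980) Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission* 16, 120–133.

Reiss, M. and Selk, L. (2017) Efficient estimation of functionals in nonparametric boundary models. *Bernoulli* 23, 1022–1055.

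Rubin, H. and Song, K.-S. (1995) Exact computation of the asymptotic efficiency of maximum likelihood estimators of a discontinuous signal in a Gaussian white noise. *Annals of Statistics* 23, 732–739.

Tsybakov, A.B. and van de Geer, S.A. (2005) Square root penalty: adaptation to the margin in classification and in edge estimation. *Annals of Statistics* 33, 1203–1224.

Verdú, S. (2010) Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory* 56, 3712–3720.

Yang, Y. and Barron, A. (1999) Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* 27, 1564–1599.
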